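# Order-optimal Universality of Deep Koopman-layered Models Based on Multi-index Toeplitz Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generators of deep Koopman-layered models are built from products of Toeplitz matrices indexed by a finite set $N\subset\mathbb Z^d$. We determine how many such factors are needed to represent every matrix. With $\rho=|N|^2/|N-N|$, at least $\rho$ factors are necessary and $160\rho+37$ are sufficient, for every $N$ and every $d$. The same bounds, with $\rho$ again given by the parameter count, hold for the matrix space of any analytic dictionary. We also determine the tradeoff between the number $J$ of layers and the number $R\ge3$ of factors. For fixed $d$, the model represents every invertible operator on its approximation space exactly when $JR$ is at least of order $\rho$.

## 1 Introduction

Structured matrices make it possible to learn Koopman operators with fast linear algebra. Hashimoto and Iwata (2024) project Koopman generators onto the Fourier functions with frequencies in a finite set $N\subset\mathbb Z^d$. Their generators consist of products of matrices $[a_{j-l}]_{j,l\in N}$, and their deep Koopman-layered model composes the exponentials of these generators. They derive its universality from a theorem of Ye and Lim (2016): a generic $n\times n$ matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices, and every matrix is a product of at most $2n+5$.

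This leaves two questions. First, the theorem of Ye and Lim concerns matrices indexed by an interval. Renumbering the indices transfers it to boxes, but not to a set such as $\{\pm1,\pm2,\pm3\}$ (Appendix B), and the universality argument requires $0\notin N$. Does a factorization exist for every $N$? Second, a Toeplitz matrix on $N$ has $|N-N|$ parameters, which can range from $2|N|-1$ to almost $|N|^2$. How does the number of factors depend on the additive structure of $N$?

Several works extend the theorem of Ye and Lim. Ye (2017) treated bidiagonal, skew-symmetric and companion factors, as well as generic subspaces of certain dimensions. García-Marco et al. (2025) showed that the generic number of Toeplitz factors does not suffice for all matrices. Ju and Kim (2026) introduced the factorization length of a variety of matrices and studied it for several classical structures. Li et al. (2026) treated matrices whose blocks are ordinary Toeplitz matrices. The usual method is to compute the differential of the product map at a point chosen for the particular structure. To our knowledge, no earlier result covers arbitrary index sets or gives the correct order for high-dimensional boxes.

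In this work, we show that the parameter count gives the correct order for every $N$. We write Toeplitz matrices in bases of sample points. Generic sample points are interchangeable, which provides a permutation symmetry even when $N$ has none.

We make the following contributions:

- We show that every matrix is a product of $O(|N|^2/|N-N|)$ Toeplitz matrices on $N$. The order is optimal, the constant is absolute, and the proof applies to any analytic dictionary.
- We show that the same total number of factors suffices when they are arranged as a sum of shorter products, down to length three.
- We obtain the corresponding tradeoff between layers and factors in the deep Koopman-layered model. The bound on the depth also holds for real vector fields.

## 2 Preliminary

**Notations.** Let $N\subset\mathbb Z^d$ be finite with $n=|N|\ge2$. Put $N-N=\{j-l\mid j,l\in N\}$ and $[n]=\{1,\dots,n\}$. A matrix in $\mathbb C^{N\times N}$ is *Toeplitz* if its $(j,l)$-entry depends only on $j-l$. For a subspace $W\subset\mathbb C^{n\times n}$ and $\Gamma\subset[n]^2$, let $r_W(\Gamma)$ be the dimension of the projection of $W$ onto the entries in $\Gamma$. We call $r_W$ the *rank function* of $W$.

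**Dominant maps.** A polynomial map between complex vector spaces is *dominant* if its image is dense. This holds if and only if its differential is surjective at some point. In that case, the differential is surjective on a nonempty Zariski-open set, and the image contains a nonempty Zariski-open set.

**Deep Koopman-layered model.** Let $q_l(x)=\mathrm e^{\mathrm il\cdot x}$ on $\mathbb T^d$, and identify $V_N=\operatorname{Span}\{q_l\mid l\in N\}$ with $\mathbb C^N$. Let $D_k=\operatorname{diag}(\mathrm il_k)_{l\in N}$. The generators with $R$ factors form the set
$$T_R=\Big\{\sum_{k=1}^dA_1^k\cdots A_R^kD_k\ \Big|\ A_r^k\in\mathbb C^{N\times N}\text{ Toeplitz}\Big\}.$$
The model with $J$ layers transforms a fixed function by an operator in
$$\mathcal K_{J,R}=\{\mathrm e^{\mathbf L_1}\cdots\mathrm e^{\mathbf L_J}\mid\mathbf L_1,\dots,\mathbf L_J\in T_R\}.$$
Real vector fields are obtained by taking all $A_r^k$ Hermitian.

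## 3 Factorization with Toeplitz matrices

### 3.1 Matrix spaces generated by dictionaries

Let $\mathcal X$ be a connected real-analytic manifold. Let $u,w:\mathcal X\to\mathbb C^n$ be real-analytic maps, each with linearly independent components. Define
$$\mathcal S=\operatorname{Span}\{u(x)w(x)^T\mid x\in\mathcal X\},\qquad s=\dim\mathcal S,\qquad\rho=n^2/s\ge1 .$$
For $w=(q_l)_{l\in N}$ and $u=\overline w$, linear independence of the Fourier functions shows that $\mathcal S$ is the space of Toeplitz matrices on $N$. In this case $s=|N-N|$. Other choices give multivariate Hankel matrices, or the Galerkin matrices of multiplication operators for spherical harmonics or Gaussian dictionaries.

For $z\in\mathcal X^n$, let $F_z$ have columns $u(z_i)$ and let $G_z$ have rows $w(z_i)^T$. Then
$$F_zCG_z\in\mathcal S\quad\text{for every diagonal matrix }C.\tag{1}$$
A property holds for *generic* points if it holds outside the zero set of a nonzero real-analytic function. By connectedness, finitely many such properties can be imposed together. In particular, $F_z$ and $G_z$ are generically invertible.

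### 3.2 Products

Our main result is the following. All proofs are given in Appendix A.

**Theorem 1.** *Let $\mu_R:\mathcal S^R\to\mathbb C^{n\times n}$ be the map $(A_1,\dots,A_R)\mapsto A_1\cdots A_R$.*

1. *If $R<\rho$, then the image of $\mu_R$ has measure zero.*
2. *If $R\ge40\rho+9$, then $\mu_R$ is dominant.*
3. *If $R\ge160\rho+37$, then $\mu_R$ is surjective.*

*In particular, every matrix in $\mathbb C^{N\times N}$ is a product of at most $160|N|^2/|N-N|+37$ Toeplitz matrices on $N$.*

**Remark 2.** Some loss in the constant is unavoidable: there are sets $N$ for which dominance requires $R\ge(2-o(1))\rho$. For general matrix spaces, even the order of the parameter count can be wrong. Both examples are in Appendix B.

To prove Theorem 1, we track the codimension
$$c_R=n^2-\max_{\mathbf A\in\mathcal S^R}\operatorname{rank}\mathrm d\mu_R(\mathbf A).$$
Call a subspace $W$ *jointly exchangeable* if $r_W$ is invariant under $(i,j)\mapsto(\pi(i),\pi(j))$ for all permutations $\pi$. Call it *separately exchangeable* if $r_W$ is invariant under $(i,j)\mapsto(\pi(i),\pi'(j))$ for all $\pi,\pi'$.

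**Lemma 3.** *Fix a subspace $W\subset\mathbb C^{n\times n}$ and an invertible matrix $Y$. For generic $(z,y)\in\mathcal X^n\times\mathcal X^n$:*

1. *$F_z^{-1}WF_z$ and $G_zWG_z^{-1}$ are jointly exchangeable;*
2. *$G_zWF_y$ and $F_y^{-1}WG_z^{-1}$ are separately exchangeable;*
3. *all minors of $G_zYF_y$ are nonzero.*

*The rank functions in 1 and 2 do not depend on the generic point.*

We degenerate such subspaces to coordinate subspaces and average over permutations. The degeneration is borrowed from algebraic shifting (Kalai, 2002), where the basis is fully generic. Here, the bases available in a single factor (1) are enough.

**Proposition 4.** *For all $R,R'\ge1$,*
$$c_{R+R'+1}\le\frac{c_Rc_{R'}}{n(n-1)},\qquad c_R\le n^2\exp\Big(-\frac{\lceil R/2\rceil}{2\rho}\Big).$$

This already gives dominance with $O(\rho\log n)$ factors. To remove the logarithm, we show that an exchangeable subspace of small codimension controls entire blocks.

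**Lemma 5.** *Let $W$ have codimension $c$, and let $I,I'\subset[n]$. Then $W$ projects onto $\mathbb C^{I\times I'}$ in each of the following cases:*

1. *$W$ is separately exchangeable and $c<(n-|I|+1)(n-|I'|+1)$.*
2. *$W$ is jointly exchangeable, $I\cap I'=\emptyset$, and $c<(f+1)(f+2)$, where $f=n-|I|-|I'|$.*

The two cases together give control of entire columns or rows.

**Lemma 6.** *Let $n\ge3$, $b=\lfloor3n/8\rfloor$ and $c_R\le9n^2/64$. For generic $y$, the map sending $\mathbf A\in\mathcal S^{2R+1}$ to the first $b$ columns of $\mu_{2R+1}(\mathbf A)F_y$ is dominant. The same holds for the first $b$ rows of $G_y\mu_{2R+1}(\mathbf A)$.*

Finally, we use three products to control the three terms of a block LDU decomposition. We decouple them in a limit, using the coordinates familiar from the compactification of De Concini and Procesi (1983).

**Proposition 7.** *If $c_R\le9n^2/64$, then $c_{5R+4}=0$.*

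### 3.3 Sums of products

On an interval, every matrix is a sum of $n$ products of two Toeplitz matrices (Kailath et al., 1979). For the spaces considered here, products of two elements span all matrices (Davidson et al., 2008, Proposition 4.1). We obtain the optimal order of the number of summands for every length $R\ge3$.

**Theorem 8.** *Let $R\ge3$, and let $E_1,\dots,E_m$ be invertible matrices. The map*
$$\mathcal S^{mR}\ni(A_r^k)\longmapsto\sum_{k=1}^mA_1^k\cdots A_R^kE_k$$
*is dominant if $m\ge2+16\rho/R$ and surjective if $m\ge5+32\rho/R$. It is not dominant if $m<\rho/R$.*

## 4 Universality

In this section, $N\subset\mathbb Z^d\setminus\{0\}$ and $\rho=|N|^2/|N-N|$. Put $\kappa=d$ if no element of $N$ has a zero coordinate, and $\kappa=1$ otherwise.

**Theorem 9.**

1. *If $dJR<\rho$, then $\mathcal K_{J,R}$ has measure zero.*
2. *If $R\ge160\rho+37$, or if $R\ge3$ and $\kappa\ge5+32\rho/R$, then $T_R=\mathbb C^{N\times N}$ and $\mathcal K_{1,R}=GL(N,\mathbb C)$.*
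3. *If $R\ge3$ and $J\ge29+128\rho/(\kappa R)$, then $\mathcal K_{J,R}=GL(N,\mathbb C)$.*
4. *Let $N=-N$, and let $J,R$ be as in 3. With Hermitian factors, the model represents exactly the operators on $V_N$ that preserve real-valued functions and have positive determinant.*

**Corollary 10.** *There is an absolute constant $C_0$ such that, for $R\ge3$,*
$$\kappa JR\ge C_0\rho\quad\Longrightarrow\quad\mathcal K_{J,R}=GL(N,\mathbb C)\quad\Longrightarrow\quad dJR\ge\rho .$$

**Remark 11.** Part 2 supplies, for every $N$, the factorization used by Hashimoto and Iwata (2024, Section 4). Part 3 fails for $R=1$. Indeed, if $N=-N$, then $\operatorname{tr}(AD_k)=0$ for every Toeplitz $A$, so all elements of $\mathcal K_{J,1}$ have determinant one.

For parts 3 and 4, Theorem 8 gives a neighborhood of the identity. We expand this neighborhood by conjugation with the following layer, which is constructed by the diagonal scaling argument of Fisher and Fuller (1958).

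**Lemma 12.** *For $R\ge2$, there is $\mathbf L_0\in T_R$ with nonzero trace whose $n$ eigenvalues have distinct real parts. If $N=-N$, it can be chosen with Hermitian factors and real eigenvalues.*

## 5 Examples

We evaluate Theorem 1 for three common index sets.

**Boxes.** For $N=\{-m,\dots,m\}^d$, we have $\rho=\big((2m+1)^2/(4m+1)\big)^d$. For $m=1$, the optimal number of factors is therefore $\Theta((9/5)^d)=\Theta(n^{0.535\ldots})$. Renumbering and applying the theorem of Ye and Lim gives $2n+5$.

**Hyperbolic crosses.** Fix $d\ge2$ and let $N=\{l\ne0\mid\prod_k(1+|l_k|)\le m\}$, so that $n=\Theta(m\log^{d-1}m)$. The differences between points on the first axis and points with $l_1=0$ are distinct. Hence $|N-N|=\Omega(m^2\log^{d-2}m)$, and $O(\log^dn)$ factors suffice.

**Low-order interactions.** Let $N$ consist of the nonzero points of $\{-m,\dots,m\}^d$ with at most $p$ nonzero coordinates, where $d\ge4p$. Then $n\le2\binom dp(2m)^p$ and $|N-N|\ge\binom d{2p}(2m)^{2p}$. Thus
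$$\rho\le4\binom{2p}p\binom dp\Big/\binom{d-p}p\le4\cdot6^p .$$
The number of factors is bounded independently of both $d$ and $m$.

## 6 Conclusion and limitation

The size of the difference set determines the number of Toeplitz factors up to an absolute constant. In the deep Koopman-layered model, factors can be traded for layers down to three factors per product.

Our constants are not optimized, and those of Ye and Lim are better for intervals and low-dimensional boxes. The factors may use all diagonals in $N-N$, and the proofs do not bound their norms. Theorem 1 uses complex factors. Its real analogue and the case $R=2$ of Theorems 8 and 9 remain open.

# Appendix

## A Proofs

By (1), $\mathcal S$ contains an invertible matrix. Appending it to a product shows that $c_{R+1}\le c_R$.

Call $\mathbf A\in\mathcal S^R$ *regular* if $Y=\mu_R(\mathbf A)$ is invertible and $W=\operatorname{im}\mathrm d\mu_R(\mathbf A)$ has codimension $c_R$. Both conditions define nonempty Zariski-open sets, so regular points exist. We call $(Y,W)$ a *regular pair* of length $R$.

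We use the following standard degeneration.

**Lemma 13.** *Let $W\subset\mathbb C^\Gamma$ be a subspace, and let $\omega:\Gamma\to\mathbb Z$ be injective. Let $W_t$ be obtained by multiplying each coordinate $e$ by $t^{\omega(e)}$. Put*
$$\Lambda=\{e\mid r_W(\{\omega\le\omega(e)\})>r_W(\{\omega<\omega(e)\})\}.$$
*Then $|\Lambda|=\dim W$, and $W_t$ has a basis converging to the standard basis of $\mathbb C^\Lambda$ as $t\to0$.*

**Proof.** Order the coordinates by increasing $\omega$, and take an echelon basis of $W$ with pivots equal to one. The pivot positions form $\Lambda$. After the scaling, divide the vector with pivot $e$ by $t^{\omega(e)}$. $\square$

Rank is lower semicontinuous. Hence, for small $t\ne0$, a sum of fixed linear images of such spaces $W_t$ has dimension at least that of the corresponding sum for the limits $\mathbb C^\Lambda$.

### Proof of Lemma 3

For $\Gamma\subset[n]^2$, let $r(\Gamma)$ be the maximum of $r_{F_z^{-1}WF_z}(\Gamma)$ over those $z$ for which $F_z$ is invertible. This is the rank of a matrix whose entries are analytic functions divided by $\det F_z$. The maximum is therefore attained generically, simultaneously for all $\Gamma$.

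Permuting $z_1,\dots,z_n$ applies the same permutation to the rows and columns of $F_z^{-1}WF_z$. Hence $r$ is invariant under joint permutations. The other three spaces are handled in the same way. In part 2, rows and columns are permuted independently through $z$ and $y$.

For part 3, choose $(z,y)$ with $G_zYF_y$ invertible. This matrix has a nonzero minor of each order, and permuting the points moves it to any prescribed position. Thus no minor vanishes identically. $\square$

### Proof of Proposition 4

Let $(Y,W)$ and $(Y',W')$ be regular pairs of lengths $R$ and $R'$. For generic $z$, put
$$U=F_z^{-1}Y^{-1}WF_z,\qquad U'=G_zW'Y'^{-1}G_z^{-1}.$$
By Lemma 3, $U'$ is jointly exchangeable.

Let $\mathcal D$ be the space of diagonal matrices, and let $C\in\mathcal D$ be invertible. At the factorization $Y(F_zCG_z)Y'$, the image of $\mathrm d\mu_{R+R'+1}$ contains
$$WF_zCG_zY'+YF_z\mathcal DG_zY'+YF_zCG_zW'=YF_z\,(U+\mathcal D+CU'C^{-1})\,CG_zY'.$$
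Let $\Gamma$ be the set of off-diagonal positions, and denote projection onto $\mathbb C^\Gamma$ by a bar. Then $c_{R+R'+1}$ is at most the codimension of $\overline U+C\overline{U'}C^{-1}$ in $\mathbb C^\Gamma$.

For a permutation $\pi$, take $C=\operatorname{diag}(t^{2^{\pi(i)}})_i$. Conjugation by $C$ has weights $2^{\pi(i)}-2^{\pi(j)}$, which are distinct on $\Gamma$. By Lemma 13 and joint exchangeability, $C\overline{U'}C^{-1}$ tends to $\mathbb C^{\Lambda_\pi}$, where
$$\Lambda_\pi=\{(i,j)\mid(\pi(i),\pi(j))\in\Lambda_{\rm id}\},\qquad|\Gamma\setminus\Lambda_{\rm id}|\le c_{R'}.$$

Choose $\Lambda\subset\Gamma$ such that $\overline U$ projects bijectively onto $\mathbb C^\Lambda$. Then $|\Gamma\setminus\Lambda|\le c_R$ and
$$\dim(\overline U+\mathbb C^{\Lambda_\pi})=|\Lambda_\pi|+r_U(\Gamma\setminus\Lambda_\pi)\ge|\Lambda_\pi\cup\Lambda|.$$
Thus $c_{R+R'+1}\le|(\Gamma\setminus\Lambda)\cap(\Gamma\setminus\Lambda_\pi)|$ for every $\pi$. Permutations act transitively on $\Gamma$, so averaging over $\pi$ gives the first inequality.

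Next, we show that $s\ge2n-1$. The matrices $X$ with $u(x)^TXw(x)\equiv0$ form a subspace of codimension $s$. It contains no rank-one matrix, because a product of two nonzero analytic functions on $\mathcal X$ is nonzero. The cone of matrices of rank at most one has dimension $2n-1$, so $s\ge2n-1$.

It follows that $s(n+1)\ge2n^2$, which is equivalent to
$$\frac{n^2-s}{n(n-1)}\le1-\frac1{2\rho}.$$
Since $c_1=n^2-s$, the first inequality and induction give $c_{2j-1}\le n(n-1)\mathrm e^{-j/(2\rho)}$. Take $j=\lceil R/2\rceil$ and use the monotonicity of $c_R$. $\square$

### Proof of Lemma 5

Suppose the projection is not onto. Then some entry $(i_0,j_0)\in I\times I'$ is, on $W$, a linear combination of the other entries in $I\times I'$.

In case 1, let
$$\Gamma=(([n]\setminus I)\cup\{i_0\})\times(([n]\setminus I')\cup\{j_0\}).$$
In case 2, let $\Gamma$ consist of the ordered pairs of distinct elements of $([n]\setminus(I\cup I'))\cup\{i_0,j_0\}$.

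In both cases, $\Gamma\cap(I\times I')=\{(i_0,j_0)\}$. Hence $r_W(\Gamma^c\cup\{e\})=r_W(\Gamma^c)$ for $e=(i_0,j_0)$. The symmetries of $r_W$ that preserve $\Gamma$ act transitively on $\Gamma$, so this equality holds for every $e\in\Gamma$.

An element of $W$ is therefore determined by its entries outside $\Gamma$. This gives $c\ge|\Gamma|$, contrary to the assumption. $\square$

### Proof of Lemma 6

Let $\mathbf A\in\mathcal S^R$ be regular, with pair $(Y,W)$. Choose $(z,y)$ generic, so that $U=F_z^{-1}Y^{-1}WF_z$ is jointly exchangeable and $G_zWF_y$ is separately exchangeable.

For $\mathbf A'\in\mathcal S^R$, let $\beta(\mathbf A')$ be the upper left $2b\times b$ block of $G_z\mu_R(\mathbf A')F_y$. Since
$$(n-2b+1)(n-b+1)>10n^2/64>c_R,$$
Lemma 5(1) shows that $\beta$ is dominant.

For $B\in\mathbb C^{2b\times b}$, consider the linear map sending $X\in U$ to the last $n-2b$ rows of $X\binom B0$. For $B=\binom{I_b}0$, this is the projection onto the block $\{2b+1,\dots,n\}\times[b]$. It is onto by Lemma 5(2), because $(b+1)(b+2)>9n^2/64$. It is therefore onto for all $B$ in a nonempty Zariski-open set. Choose $\mathbf A'$ such that $B=\beta(\mathbf A')$ lies in this set and $\mathrm d\beta(\mathbf A')$ is onto.

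Insert the factor $F_z\operatorname{diag}(I_{2b},0)G_z$ between $\mathbf A$ and $\mathbf A'$. After right multiplication by $F_y$, the first $b$ columns of the product are $\mu_R(\mathbf A)F_z\binom{\beta(\mathbf A')}0$. Varying $\mathbf A$ and $\mathbf A'$ gives all tangent vectors
$$YF_z\left(X\binom B0+\binom{\dot B}0\right),\qquad X\in U,\quad\dot B\in\mathbb C^{2b\times b}.$$
Inside the parentheses, $X$ prescribes the last $n-2b$ rows, and $\dot B$ then prescribes the others. The differential is thus onto for this $y$. At this fixed tuple of factors, its minors are analytic in $y$, so it is onto for generic $y$.

The statement for rows follows by transposition, which exchanges $u$ and $w$ and preserves $c_R$. $\square$

### Proof of Proposition 7

If $n=2$, the assumption already gives $c_R=0$. Let $n\ge3$ and $b=\lfloor3n/8\rfloor$.

**Block decomposition.** Use $b$ blocks of size one followed by one block of size $n-b$. Let $\mathsf L$, $\mathsf H$ and $\mathsf U$ be the groups of block lower unitriangular, invertible block diagonal and block upper unitriangular matrices. Let $\Omega$ be the set of invertible matrices whose first $b$ leading principal minors are nonzero.

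By Gaussian elimination, multiplication $\mathsf L\times\mathsf H\times\mathsf U\to\Omega$ is biholomorphic. Write $X=\mathsf l(X)\mathsf h(X)\mathsf u(X)$. We use two facts.

- The first $b$ columns of $X$ factor uniquely as those of $\mathsf l(X)$ times an invertible upper triangular matrix. Thus $\mathsf l(X)$ is a submersive function of these columns. Likewise, $\mathsf u(X)$ is a submersive function of the first $b$ rows.
- The last block of $\mathsf h(X)$ is the inverse of the lower right $(n-b)\times(n-b)$ block of $X^{-1}$.

**Choice of the factors.** Fix a regular $\mathbf A'\in\mathcal S^R$ with pair $(Y,W)$, and choose $(z,y)$ generic. With $\mathbf A,\mathbf A''\in\mathcal S^{2R+1}$, put
$$P=\mu_{2R+1}(\mathbf A)F_z,\qquad K=G_z\mu_R(\mathbf A')F_y,\qquad Q=G_y\mu_{2R+1}(\mathbf A'').$$
By Lemma 6, we can choose $\mathbf A$ and $\mathbf A''$ such that $P,Q\in\Omega$ and the maps $\mathbf A\mapsto\mathsf l(P)$ and $\mathbf A''\mapsto\mathsf u(Q)$ are submersions there. By Lemma 3(3), $K\in\Omega$.

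The differential of $\mathbf A'\mapsto K^{-1}$ has image $F_y^{-1}(Y^{-1}WY^{-1})G_z^{-1}$. This space is separately exchangeable and has codimension $c_R<(b+1)^2$. By Lemma 5(1), it projects onto the lower right block. Hence the last block of $\mathsf h(K)$ is a submersive function of $\mathbf A'$.

Let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_b,I_{n-b})$ vary near $I$. It controls the other blocks, so $(\Delta,\mathbf A')\mapsto\Delta\mathsf h(K)\in\mathsf H$ is a submersion. Consequently,
$$\Phi_0(\mathbf A,\Delta,\mathbf A',\mathbf A'')=\big(\mathsf l(P),\ \mathsf h(P)\Delta\mathsf h(K)\mathsf h(Q),\ \mathsf u(Q)\big)$$
is a submersion at the chosen point. Indeed, $\mathbf A$ and $\mathbf A''$ prescribe the outer components, and $(\Delta,\mathbf A')$ prescribes the middle one without changing them.

**Decoupling.** Let $C_t=\operatorname{diag}(1,t,\dots,t^{b-1},t^bI_{n-b})$, which commutes with $\mathsf H$. By (1),
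$$PC_t\Delta KC_tQ=\mu_{2R+1}(\mathbf A)\,(F_zC_t\Delta G_z)\,\mu_R(\mathbf A')\,(F_yC_tG_y)\,\mu_{2R+1}(\mathbf A'')$$
is a product of $5R+4$ elements of $\mathcal S$.

For $X\in\mathsf L$ and $X'\in\mathsf U$, the matrices $C_tXC_t^{-1}$ and $C_t^{-1}X'C_t$ are polynomial in $t$ and equal $I$ at $t=0$. Hence
$$K_t=(C_t^{-1}\mathsf u(P)C_t)\,\Delta K\,(C_t\mathsf l(Q)C_t^{-1})$$
extends holomorphically to $t=0$, with value $\Delta K\in\Omega$. For small $t\ne0$, direct multiplication gives $PC_t\Delta KC_tQ=\mathsf l_t\,C_t^2\mathsf h_t\,\mathsf u_t$, where
$$\begin{aligned}
\mathsf l_t&=\mathsf l(P)\,\mathsf h(P)\,C_t\mathsf l(K_t)C_t^{-1}\,\mathsf h(P)^{-1},\\
\mathsf h_t&=\mathsf h(P)\,\mathsf h(K_t)\,\mathsf h(Q),\\
\mathsf u_t&=\mathsf h(Q)^{-1}\,C_t^{-1}\mathsf u(K_t)C_t\,\mathsf h(Q)\,\mathsf u(Q).
\end{aligned}$$
The map $\Phi_t=(\mathsf l_t,\mathsf h_t,\mathsf u_t)$ is jointly holomorphic in $t$ and the parameters near the chosen point, and it equals $\Phi_0$ at $t=0$. It is therefore a submersion for small $t$.

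For $t\ne0$, the map $(\mathsf l,\mathsf h,\mathsf u)\mapsto\mathsf lC_t^2\mathsf h\mathsf u$ is biholomorphic onto $\Omega$. Thus $\mathrm d\mu_{5R+4}$ is onto at some point. $\square$

### Proof of Theorem 1

Part 1 follows from $\dim\mathcal S^R=Rs<n^2$.

Let $R_0=2\lceil4\rho\rceil-1$. Proposition 4 gives $c_{R_0}\le\mathrm e^{-2}n^2<9n^2/64$. By Proposition 7, $\mu_{R_1}$ is dominant for $R_1=5R_0+4\le40\rho+9$. This proves part 2.

For part 3, we use the argument of Ye and Lim (2016); see also Ye (2017, Proposition 3.10). The image of $\mu_{R_1}$ contains a nonempty Zariski-open set $O\subset GL(n,\mathbb C)$. For invertible $B$, the sets $O$ and $BO^{-1}$ intersect, so $B$ is a product of $2R_1$ factors.

By (1), $\mathcal S$ contains matrices of every rank. Every matrix therefore has the form $B_1AB_2$ with $A\in\mathcal S$ and $B_1,B_2$ invertible. This uses $4R_1+1\le160\rho+37$ factors. Appending invertible factors preserves surjectivity. $\square$

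### Proof of Theorem 8

The last statement follows by counting dimensions.

Let $m\ge2+16\rho/R$, and let $(Y,W)$ be a regular pair of length $R-2$. Since $\lceil(R-2)/2\rceil\ge R/4$ and $1-\mathrm e^{-x}\ge x/(1+x)$, Proposition 4 gives
$$\dim W\ge\frac{n^2}{1+8\rho/R},\qquad\text{so}\qquad m\dim W\ge2n^2.$$

Let $r$ be the generic rank function of $G_zWF_y$. Let $\Lambda$ be the set in Lemma 13 determined by $r$ and $\omega(i,j)=ni+j$. Let $\lambda_i$ be the number of elements of $\Lambda$ in row $i$. Then $0\le\lambda_i\le n$ and $\sum_i\lambda_i=\dim W$.

We choose permutations $\pi_1,\dots,\pi_m$ successively so that the totals $\sum_k\lambda_{\pi_k(i)}$, $i\in[n]$, differ by at most $n$. At each step, we assign the larger $\lambda$'s to the indices with smaller current totals. Each new difference of totals is then a difference of two numbers in $[0,n]$, so the bound is preserved.

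The final totals have mean at least $2n$, so each is at least $n$. Put $\Lambda_k=\{(i,j)\mid(\pi_k(i),j)\in\Lambda\}$.

Now choose $(z,y^1,\dots,y^m)$ generic. Then each $U_k=G_zWF_{y^k}$ has rank function $r$. Moreover, for each $i$,
$$\operatorname{Span}\{w(y_j^k)^TE_k\mid k\in[m],\ (i,j)\in\Lambda_k\}=\mathbb C^{1\times n}.\tag{2}$$
Indeed, this list has at least $n$ vectors. Each depends on its own point of $\mathcal X$ and ranges over a spanning set, so a basis can be chosen one vector at a time. The corresponding determinant is a nonzero analytic function.

Let $C_k=\operatorname{diag}(t^{n\pi_k(i)})_i$ and $C'=\operatorname{diag}(t^j)_j$. Take the $k$th product to be
$$(F_zC_kG_z)\,Y\,(F_{y^k}C'G_{y^k}).$$
Varying its $R-2$ middle factors, for each $k$, shows that the image of the differential contains
$$F_z\sum_{k=1}^m(C_kU_kC')\,G_{y^k}E_k .$$
By Lemma 13 and separate exchangeability, $C_kU_kC'$ tends to $\mathbb C^{\Lambda_k}$. By (2), $\sum_k\mathbb C^{\Lambda_k}G_{y^k}E_k=\mathbb C^{n\times n}$. The differential is therefore onto for small $t\ne0$, which proves dominance.

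If $m\ge5+32\rho/R$, split the summands into two groups, each of size at least $2+16\rho/R$. Their images contain nonempty Zariski-open sets $O_1$ and $O_2$. For every $B$, the sets $O_1$ and $B-O_2$ intersect, which proves surjectivity. $\square$

### Proof of Lemma 12

Choose $\theta\in\mathbb R^d$ with $\theta\cdot l\ne0$ for all $l\in N$. Then $D=\sum_k\theta_kD_k$ is invertible, and
$$A_1\cdots A_RD\in T_R\quad\text{for all Toeplitz }A_1,\dots,A_R.\tag{3}$$

When $N=-N$, we work in an orthonormal basis $\phi$ of $V_N$ consisting of sines and cosines. In this basis, the Toeplitz space is $\mathcal S$ with $u=w=\phi$, and its Hermitian elements form the real span of the matrices $\phi(x)\phi(x)^T$. The matrices $D_k$, $F_z$ and $G_z$ are then real.

Choose $(z,y)$ generic. For $A=F_y\operatorname{diag}(I_j,0)G_y$, the $j$th leading principal minor of $G_zADF_z$ is the product of those of $G_zF_y$ and $G_yDF_z$. It is nonzero by Lemma 3(3). Each leading principal minor is thus a nonzero polynomial in $A\in\mathcal S$. Fix $A$, Hermitian if $N=-N$, such that all leading principal minors $\gamma_1,\dots,\gamma_n$ of $K=G_zADF_z$ are nonzero. Put $\gamma_0=1$.

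Let $C=\operatorname{diag}(1,t,\dots,t^{n-1})$ with $t>0$, and put $\mathbf L_0=(F_zCG_z)AD$. Since the identity is Toeplitz, $\mathbf L_0\in T_R$. It is similar to $CK$, whose characteristic polynomial is
$$\sum_{j=0}^n(-1)^jt^{j(j-1)/2}(\gamma_j+O(t))\lambda^{n-j}.$$
Substitute $\lambda=t^{j-1}\xi$ and divide by the lowest power of $t$. Only the terms with indices $j-1$ and $j$ survive as $t\to0$. Hence the eigenvalues are
$$t^{j-1}(\gamma_j/\gamma_{j-1}+o(1)),\qquad j\in[n].$$
For small $t$, they have distinct moduli and a nonzero sum.

If $N=-N$, then $\mathbf L_0$ is real, so distinct moduli force real eigenvalues. Otherwise, multiply $\mathbf L_0$ by a generic complex scalar to separate the real parts. $\square$

### Proof of Theorem 9

The set $\mathcal K_{J,R}$ is a holomorphic image of a space of dimension $dJR|N-N|$, which gives part 1.

The first case of part 2 follows from Theorem 1 and (3). In the second case, $\kappa=d$ and all $D_k$ are invertible, so Theorem 8 applies with $E_k=D_k$. In both cases, we then use that every invertible complex matrix has a logarithm.

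We prove parts 3 and 4 together, over $\mathbb K=\mathbb C$ and $\mathbb K=\mathbb R$, respectively. In the real case, we use the basis $\phi$ above and restrict $T_R$ and $\mathcal K_{J,R}$ to Hermitian factors. All represented matrices are then real with positive determinant.

**A neighborhood of the identity.** Let $p=\lceil(2+16\rho/R)/\kappa\rceil$. Consider the map from the factors of $p$ generators to $\mathbf L_1+\dots+\mathbf L_p$. By Theorem 8, it is a submersion at some point. Here we use the right factor $D$ if $\kappa=1$, and $D_1,\dots,D_d$ if $\kappa=d$. In the real case, the point can be chosen real, because a nonzero polynomial does not vanish at all real points.

The expression $\varepsilon^{-1}(\mathrm e^{\varepsilon\mathbf L_1}\cdots\mathrm e^{\varepsilon\mathbf L_p}-I)$ is jointly analytic and equals $\sum_j\mathbf L_j$ at $\varepsilon=0$. It is therefore a submersion in the factors for small $\varepsilon\ne0$. Thus $\mathcal K_{p,R}$ has an interior point. Since $\mathcal K_{p,R}$ is closed under inversion, $\mathcal K_{2p,R}$ contains a neighborhood $O$ of $I$ in $GL(n,\mathbb K)$.

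**The whole group.** Work in an eigenbasis of the matrix $\mathbf L_0$ from Lemma 12, ordered by the real parts of the eigenvalues. If $X$ is upper or lower unitriangular, then $\mathrm e^{-\tau\mathbf L_0}X\mathrm e^{\tau\mathbf L_0}\to I$ as $\tau$ tends to one of $\pm\infty$. Hence $X\in\mathrm e^{\tau\mathbf L_0}O\mathrm e^{-\tau\mathbf L_0}$ for some real $\tau$.

Let $B\in GL(n,\mathbb K)$, with $\det B>0$ in the real case. Since $\operatorname{tr}\mathbf L_0\ne0$, there is $\tau_0\in\mathbb K$ with $\det(\mathrm e^{-\tau_0\mathbf L_0}B)=1$. Every matrix of determinant one over $\mathbb K$ is a product of four unitriangular matrices over $\mathbb K$ (Strang, 1997).

After merging adjacent exponentials of $\mathbf L_0$, we obtain $B$ as a product of four elements of $O$ and five further layers. The number of layers is
$$8p+5\le29+128\rho/(\kappa R).$$
Larger $J$ is obtained by adding zero generators. $\square$

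### Proof of Corollary 10

The second implication is Theorem 9(1). For the first, take $C_0=30000$.

If $J\ge30$, then $128\rho/(\kappa R)\le J/30\le J-29$, and Theorem 9(3) applies.

If $J\le29$, then $\kappa R\ge1000\rho$. For $\kappa\le5$, this gives $R\ge200\rho\ge160\rho+37$. For $\kappa\ge6$, it gives $32\rho/R\le\kappa/6\le\kappa-5$. In both cases, Theorem 9(2) applies. $\square$

## B Details of Section 1 and Remark 2

**Renumbering the indices.** A bijection $\iota:N\to[n]$ turns all ordinary Toeplitz matrices into Toeplitz matrices on $N$ exactly when $\iota(j)-\iota(l)$ depends only on $j-l$. The lexicographic numbering of a box has this property.

For $N=\{\pm1,\pm2,\pm3\}$, the property forces all unit steps to have the same increment, and $\iota(1)-\iota(-1)=\iota(3)-\iota(1)$. Thus $\iota$ is affine, and its image cannot be $[6]$.

**A loss of a factor two.** Let $N=[k^2]\cup\{2k^2,3k^2,\dots,(k+1)k^2\}$. The differences between the two parts give $|N-N|\ge2k^3$, so $\rho\le(1/2+o(1))k$.

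Consider the $[k^2]\times[k^2]$ block of a product of $R\le k$ Toeplitz matrices on $N$. Inserting the coordinate projection onto $[k^2]$ between two factors changes the product by a matrix of rank at most $k$. The block is therefore a product of $R$ ordinary Toeplitz matrices plus a matrix of rank at most $Rk$.

The products have at most $2k^2R$ parameters, while the matrices of rank at most $Rk$ have codimension $(k^2-Rk)^2$. Dominance thus requires $(k-R)^2\le2R$. Hence $R\ge k-\sqrt{2k}\ge(2-o(1))\rho$.

**General matrix spaces.** For even $n$, attach a path with $n/2$ further vertices to a clique with $n/2$ vertices. Consider the matrices supported on the diagonal and the edges of this graph. They generate all matrices by products and form a space of dimension at least $n^2/4$. Nevertheless, a product of fewer than $n/2$ of them has a zero entry, since the graph has diameter at least $n/2$.
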